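\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\tr}{^{\mathrm T}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Sharp reconstruction errors and the critical noise amplitude in Singular Spectrum Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
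Ivanova and Nekrutkin proved that Singular Spectrum Analysis (SSA) extracts a discretized exponential signal of length $N$ from a sufficiently small harmonic noise with errors $O(1/N)$.

We show that the $j$th error is $O\big(N^{-1}/\min(j+1,N-j)\big)$, hence $O(N^{-2})$ away from the ends of the series, for every noise amplitude except one explicit critical value. We find the main term of the error and prove that the bound is attained. At the critical amplitude no grouping of eigentriples recovers the signal.

The upper bound comes from a non-asymptotic inequality for an arbitrary signal of finite rank and an arbitrary window. It extends to polynomial trends, modulated harmonics and noise with infinitely many frequencies. It also implies that a second pass of SSA makes all errors $O(N^{-2}\ln N)$.
\end{abstract}

\section{Introduction}

We first recall the construction, see \cite{GNZ,Nek10}. A real signal $x_n$ is observed in the form $f_n=x_n+\delta e_n$, $0\le n<N$, where $e_n$ is a noise. Choose a window length $L$ and put $K=N-L+1$. The trajectory matrices of the signal and of the noise are the $L\times K$ Hankel matrices $\bH=(x_{k+\ell})$ and $\bE=(e_{k+\ell})$, with indices starting from zero. Let $\bH(\delta)=\bH+\delta\bE$. Transposition does not affect the reconstruction, so we take $L\le K$.

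SSA selects a group of eigentriples (singular values with their left and right singular vectors) of $\bH(\delta)$ and forms the corresponding part $\wt\bH$ of the singular value decomposition. For an $L\times K$ matrix $\mathbf Y$, let $(\cS\mathbf Y)_j$ be the mean of its entries on the anti-diagonal $k+\ell=j$. This anti-diagonal has
\[
w_j=\min(j+1,\,L,\,N-j)
\]
entries. The reconstruction errors are
\[
r_j=\big(\cS(\wt\bH-\bH)\big)_j,\qquad 0\le j<N .
\]

The group is chosen in the natural way. Let $\sigma_1\ge\dots\ge\sigma_d>0$ be the nonzero singular values of $\bH$, where $d<L$, and let $s_1\ge\dots\ge s_L$ be the singular values of $\delta\bE$. Put
\[
g=\operatorname{dist}\big(\{\sigma_1,\dots,\sigma_d\},\ \{0,s_1,\dots,s_L\}\big).
\]
For $g>0$, the \emph{signal group} consists of the eigentriples with numbers $m+\#\{k:s_k>\sigma_m\}$, $1\le m\le d$. If $\|\delta\bE\|<\sigma_d$, these are the $d$ leading eigentriples. The errors refer to the signal group unless another group is named.

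Nekrutkin \cite{Nek10} studied the errors for fixed $\delta$ and $N\to\infty$ by means of perturbation expansions. Ivanova and Nekrutkin \cite{IN} applied this method to the series
\begin{equation}\label{eq:model}
f_n=a^{nT/N}+\delta\cos(\xi n+\varphi),\qquad a>1,\quad 0<\xi<\pi,
\end{equation}
with $L\sim\alpha N$, in two schemes. For $T=N$ they showed that the last errors do not tend to zero. For fixed $T$ (the discretization scheme) their main result \cite[Theorem~3.4]{IN} states that $\max_j|r_j|=O(1/N)$ whenever $|\delta|<\delta^*$, with some unspecified $\delta^*>0$.

Later Zenkova and Nekrutkin \cite{ZN} obtained the same rate for a linear signal, a harmonic noise and $L=(N+1)/2$. The approach was also applied to forecasting \cite{Nek23} and to robustness \cite{Nek24}. On the other hand, the simulations of Golyandina \cite[sect.~6]{Gol} for a sinusoid perturbed by a constant show an average error close to $N^{-3/2}$. This suggests that the uniform rate $1/N$ is far from the size of a typical error.

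Section~\ref{sec:gen} deals with general signals of finite rank. Theorem~\ref{th:gen} is a pointwise inequality for any window length, with a constant depending only on the rank. The noise is allowed to be larger than the signal. In Theorem~\ref{th:fam} we deduce that
\begin{equation}\label{eq:rate}
|r_j|\le\frac{C}{N\min(j+1,N-j)}
\end{equation}
for all discretized sums of polynomials, exponentials and modulated harmonics, and for all polynomial signals. The noise may be the Fourier transform of any finite measure whose support avoids the frequencies of the signal, and $\delta$ may be any number outside a discrete set. This sharpens and extends the $O(1/N)$ bounds of \cite{IN,ZN}, and it gives the root mean square error $O(N^{-3/2})$ seen in \cite{Gol}. Corollary~\ref{cor:two} shows that a second pass of SSA removes the loss of accuracy at the ends, up to a logarithm.

In Section~\ref{sec:exp} we return to \eqref{eq:model} and obtain two-sided results. Theorem~\ref{th:step} connects the two schemes of \cite{IN}: if $T=T_N\to\infty$, then $\max_j|r_j|\asymp\min(1,T/N)$. For fixed $T$, the main Theorem~\ref{th:main} shows that the best possible value of $\delta^*$ is
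\begin{equation}\label{eq:dc}
\delta_c=\frac1{T\ln a}\sqrt{\frac{(a^{2\alpha T}-1)(a^{2(1-\alpha)T}-1)}{\alpha(1-\alpha)}}\ .
\end{equation}
The bound \eqref{eq:rate} holds for the first eigentriple if $|\delta|<\delta_c$ and for the third one if $|\delta|>\delta_c$. In both cases it is attained, and we give the main term of $r_j$. If $|\delta|=\delta_c$ and $L=\alpha N+O(1)$, every group fails. The lower bounds are proved only for the model \eqref{eq:model}, and random noise is not considered.

Several ingredients are known. That equal singular values can mix components is the reason for the notion of strong separability in \cite{GNZ}. The linear term of the error is the one used in \cite{Nek10,IN}. Lemma~\ref{lem:sub} is a variant of the $\sin\Theta$ argument of Wedin \cite{Wedin}. The weak interaction of the noise with the signal subspaces was exploited in \cite{Nek10,OVW}, and entrywise expansions around a linear term appear in \cite{AFWZ}. The gain over \cite{IN} comes from replacing the perturbation series by an exact identity, and from a norm that records cancellation along the anti-diagonals.

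Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_{\max}$ is the largest modulus of an entry. The letters $C,c$ denote positive constants that may change from line to line. When we write $L\sim\alpha N$, we mean that $N\to\infty$ and $0<\alpha\le1/2$.

\section{Reconstruction errors for signals of finite rank}\label{sec:gen}

Let $\bP$ and $\bQ$ be the orthogonal projections on the column space $\mathbb U$ and the row space $\mathbb V$ of $\bH$. We write $\bP^\perp=\mathbf I-\bP$, and likewise for other projections. Denote the eigentriples of the signal group by $(\wt\sigma_m,\wt U_m,\wt V_m)$. Let $\wt\bP,\wt\bQ$ be the projections on the spans of the $\wt U_m$ and of the $\wt V_m$, and let $\bR=\bH(\delta)-\wt\bH$. Up to the end of Section~\ref{sec:ineq}, the constants depend only on $d$.

\subsection{The proximity of the signal subspaces}

\begin{lemma}\label{lem:sub}
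Suppose that $g>0$ and $\varepsilon:=|\delta|\max(\|\bP\bE\|,\|\bE\bQ\|)\le g/10$. Then the signal group is well defined, its singular values differ from all the remaining ones, and
\[
\wt\sigma_m\ge\sigma_d/2,\qquad \|\bR\|\le3\|\delta\bE\|,\qquad
\|\wt\bP-\bP\|+\|\wt\bQ-\bQ\|\le C\varepsilon/g .
\]
\end{lemma}

\begin{proof}
Put $\bE_0=\delta\bP^\perp\bE\bQ^\perp$, and let $s'_1\ge\dots\ge s'_L$ be its singular values. We have $\|\delta\bE-\bE_0\|\le2\varepsilon$, so $|s_k'-s_k|\le2\varepsilon$ by Weyl's inequality. Hence $s'_k$ and $s_k$ lie on the same side of each $\sigma_m$, and $|s'_k-\sigma_m|\ge g-2\varepsilon$.

The singular values of $\bH+\bE_0$ are $\sigma_1,\dots,\sigma_d,s'_1,\dots,s'_{L-d}$, and the remaining $s_k'$ vanish. In the ordered list, $\sigma_m$ therefore has the number $m+\#\{k:s_k>\sigma_m\}$. Apply Weyl's inequality to $\bH(\delta)$ and $\bH+\bE_0$. It gives $|\wt\sigma_m-\sigma_m|\le2\varepsilon$, and every other singular value of $\bH(\delta)$ is within $2\varepsilon$ of some $s'_k$. Since $6\varepsilon<g\le\sigma_d$ and $\max(\varepsilon,s_1')\le\|\delta\bE\|$, all assertions except the last one follow.

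Let $Y=\bP^\perp\wt U_m$ and $Y'=\bQ^\perp\wt V_m$. The equations for the singular vectors give
\[
\left[\wt\sigma_m\mathbf I-\begin{pmatrix}0&\bE_0\\ \bE_0\tr&0\end{pmatrix}\right]
\begin{pmatrix}Y\\Y'\end{pmatrix}
=\delta\begin{pmatrix}\bP^\perp\bE\bQ\wt V_m\\ \bQ^\perp\bE\tr\bP\wt U_m\end{pmatrix}.
\]
The eigenvalues of the symmetric matrix in brackets have moduli at least $g-4\varepsilon\ge g/2$. Thus $\|Y\|,\|Y'\|\le3\varepsilon/g$. The projections $\bP$ and $\wt\bP$ have equal ranks, so $\|\wt\bP-\bP\|=\|\bP^\perp\wt\bP\|\le3\sqrt d\,\varepsilon/g$. The same holds for $\bQ$.
\end{proof}

\begin{lemma}\label{lem:id}
Under the conditions of Lemma~\ref{lem:sub},
\begin{equation}\label{eq:id}
\wt\bH-\bH=\delta(\bP\bE+\bE\bQ-\bP\bE\bQ)+\bJ_1+\bJ_2+\bJ_3-\bJ_4,
\end{equation}
where
\begin{gather*}
\bJ_1=\delta\bP^\perp\bE(\wt\bQ-\bQ)\bQ,\qquad
\bJ_2=\delta\bP(\wt\bP-\bP)\bE\bQ^\perp,\\
\bJ_3=\delta^2\sum_{m=1}^d\wt\sigma_m^{-1}(\bP^\perp\bE\wt V_m)(\bQ^\perp\bE\tr\wt U_m)\tr,\qquad
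\bJ_4=\bP(\bP-\wt\bP)\bR(\bQ-\wt\bQ)\bQ .
\end{gather*}
\end{lemma}

\begin{proof}
We compute the four blocks of $\wt\bH-\bH$, using $\bP^\perp\bH=0$ and $\bH\bQ^\perp=0$. Since $\wt\bH=\bH(\delta)\wt\bQ=\wt\bP\bH(\delta)$,
\[
\bP^\perp\wt\bH\bQ=\delta\bP^\perp\bE\bQ+\bJ_1,\qquad
\bP\wt\bH\bQ^\perp=\delta\bP\bE\bQ^\perp+\bJ_2 .
\]
The equalities $\wt\sigma_m\bP^\perp\wt U_m=\delta\bP^\perp\bE\wt V_m$ and $\wt\sigma_m\bQ^\perp\wt V_m=\delta\bQ^\perp\bE\tr\wt U_m$ give $\bP^\perp\wt\bH\bQ^\perp=\bJ_3$. Finally, $\bP(\wt\bH-\bH)\bQ=\delta\bP\bE\bQ-\bP\bR\bQ$, and $\bP\bR\bQ=\bJ_4$ because $\wt\bP\bR=0$ and $\bR\wt\bQ=0$.
\end{proof}

The linear part of the error will be denoted by
\[
r^{(1)}_j=\delta\big(\cS(\bP\bE+\bE\bQ-\bP\bE\bQ)\big)_j .
\]

\subsection{The general inequality}\label{sec:ineq}

Let $\sF$ be the shift of two-sided sequences, $(\sF u)_n=u_{n+1}$. We assume that the signal satisfies a recurrence $p(\sF)x=0$, where $p(z)=p_0+\dots+p_dz^d$ is real, $p_0p_d\ne0$, $\sum|p_m|=1$, and $d=\operatorname{rank}\bH$. Every vector of $\mathbb U$ or $\mathbb V$ is then a segment of a solution of this recurrence.

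We measure the noise by any number $\beta$ such that
\begin{equation}\label{eq:beta}
\delta e_n=\big(p(\sF)p(\sF^{-1})^2b\big)_n\quad(0\le n<N)
\qquad\text{for some } b \text{ with } \sup_n|b_n|\le\beta .
\end{equation}
In particular, $|\delta e_n|\le\beta$. If $e_n=\int e^{i\xi n}\mu(d\xi)$ is real, where $\mu$ is a finite complex measure on the circle, we can take
\begin{equation}\label{eq:betamu}
\beta=|\delta|\int|p(e^{i\xi})|^{-3}\,|\mu|(d\xi).
\end{equation}
To see this, divide the integrand by $p(e^{i\xi})p(e^{-i\xi})^2$ and take the real part.

Let $\kappa_L^2$ and $\kappa_K^2$ be the largest diagonal entries of $\bP$ and $\bQ$. Then $L^{-1/2}\le\kappa_L\le1$, and $\|U\|_{\max}\le\kappa_L\|U\|$ for $U\in\mathbb U$. The same is true for $\kappa_K$ and $\mathbb V$.

For a finite vector $Y$ define the norm
\[
[Y]=\inf\Big\{\sup_n|v_n|:\ Y_k=\big(p(\sF)p(\sF^{-1})v\big)_k\ \text{ for all coordinates }k\Big\}.
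\]
The next lemma shows that vectors with a moderate norm $[Y]$ produce cancellation along the anti-diagonals, and that $\bE$ generates such vectors from any input.

\begin{lemma}\label{lem:parts}
Let $Y\in\mathbb R^L$, $Y'\in\mathbb R^K$, and let $V\in\mathbb V$ be a unit vector. Then
\begin{enumerate}
\item[(a)] $\|Y\|_{\max}\le[Y]$ and $\|\bP Y\|\le2d\kappa_L[Y]$;
\item[(b)] $w_j\big|\big(\cS(YV\tr)\big)_j\big|\le2d\kappa_K[Y]$ for all $j$;
\item[(c)] $[\delta\bE V]\le2d\beta\kappa_K$ and $[\delta\bE Y']\le\beta\sqrt K\,\|Y'\|$.
\end{enumerate}
The same statements hold with rows and columns interchanged.
\end{lemma}

\begin{proof}
Let $p(\sF)u=0$, let $I$ be a finite interval of integers, and let $u^I$ equal $u$ on $I$ and zero elsewhere. The number $(p(\sF)u^I)_n$ vanishes unless $\{n,\dots,n+d\}$ meets both $I$ and its complement. There are at most $2d$ such $n$, and each of these numbers has modulus at most $\max_I|u|$. For any sequence $v$ and any integer $k$,
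\begin{align}
\sum_{n\in I}u_n\big(p(\sF^{-1})v\big)_{k+n}&=\sum_n\big(p(\sF)u^I\big)_nv_{k+n},\label{eq:p1}\\
\sum_{n\in I}u_n\big(p(\sF)v\big)_{k-n}&=\sum_n\big(p(\sF)u^I\big)_nv_{k-n}.\label{eq:p2}
\end{align}
So both sums have moduli at most $2d\max_I|u|\,\sup|v|$.

The operators $p(\sF)$ and $p(\sF^{-1})$ commute and do not increase the supremum norm. Hence $\|Y\|_{\max}\le[Y]$. By \eqref{eq:p1}, $|U\tr Y|\le2d\kappa_L[Y]$ for every unit $U\in\mathbb U$, which proves (a). The anti-diagonal sum in (b) is $\sum_{n\in I}V_nY_{j-n}$ for a suitable interval $I$, so (b) follows from \eqref{eq:p2}.

By \eqref{eq:beta}, $\delta\bE Y'$ is a segment of $p(\sF)p(\sF^{-1})v$ with
\[
v_k=\sum_{n=0}^{K-1}Y'_n\big(p(\sF^{-1})b\big)_{k+n}.
\]
We always have $|v_k|\le\beta\sqrt K\|Y'\|$. For $Y'=V$, \eqref{eq:p1} gives $|v_k|\le2d\beta\kappa_K$.
\end{proof}

Introduce the quantities
\[
h=\kappa_L^2+\kappa_K^2,\qquad \nu=\sqrt{LK}\,\kappa_L\kappa_K,\qquad
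\rho=\frac{\beta\sqrt{LK}}{\sigma_d},\qquad \eta=\frac{\beta\sqrt{LK}}{g}\,h .
\]
In the discretization scheme $\nu$ and $\rho$ will be bounded, while $h$ and $\eta$ will be $O(1/N)$.

\begin{theorem}\label{th:gen}
If $g>0$ and $\eta\le1/(20d)$, then $\|\wt\bP-\bP\|+\|\wt\bQ-\bQ\|\le C\eta$, and for all $j$
\[
|r_j^{(1)}|\le C\beta\,\frac h{w_j},\qquad
|r_j-r_j^{(1)}|\le C\beta\Big(\frac{\nu\eta}{w_j}+\nu\eta^2+\rho(h+\eta)^2\Big).
\]
The constant $C$ depends only on $d$.
\end{theorem}

\begin{proof}
Note that $\kappa_K\le\sqrt K\kappa_K^2\le\sqrt Kh$. By parts (a) and (c) of Lemma~\ref{lem:parts},
\[
\|\delta\bE\bQ\|\le2d\beta\sqrt L\,\kappa_K\le2d\eta g,
\]
and the same final bound holds for $\|\delta\bP\bE\|$. Thus Lemma~\ref{lem:sub} applies and gives the first assertion. We now estimate the terms of \eqref{eq:id}. Let $V_1,\dots,V_d$ be an orthonormal basis of $\mathbb V$.

\emph{The linear term.} Since $\delta\bE\bQ=\sum_m(\delta\bE V_m)V_m\tr$, parts (b) and (c) bound its anti-diagonal sums by $C\beta\kappa_K^2$. By symmetry, those of $\delta\bP\bE$ are at most $C\beta\kappa_L^2$ in modulus. By the Cauchy--Schwarz inequality and parts (a) and (c), those of $\delta\bP\bE\bQ$ are bounded by $\sum_m\|\delta\bP\bE V_m\|\le C\beta\kappa_L\kappa_K$. This proves the bound for $r_j^{(1)}$.

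\emph{The terms $\bJ_1$ and $\bJ_2$.} Put $Y_m=\delta\bE(\wt\bQ-\bQ)V_m$. Then $\bJ_1=\sum_m(Y_m-\bP Y_m)V_m\tr$, and $[Y_m]\le C\beta\sqrt K\eta$ by (c). Using (b), (a) and $\sqrt L\kappa_L\ge1$, we get
\[
w_j|(\cS\bJ_1)_j|\le\sum_m\Big(2d\kappa_K[Y_m]+\sqrt L\,\|\bP Y_m\|\,\kappa_K\Big)\le C\beta\nu\eta .
\]
The term $\bJ_2$ is symmetric to $\bJ_1$.

\emph{The term $\bJ_3$.} Let $Y=\delta\bE\wt V_m$. Split $\wt V_m$ into $\bQ\wt V_m\in\mathbb V$ and $\bQ^\perp\wt V_m$, whose norm is at most $C\eta$. By (c),
\[
[Y]\le C\beta(\kappa_K+\sqrt K\eta)\le C\beta\sqrt K(h+\eta).
\]
By (a), $\|\bP^\perp Y\|_{\max}\le(1+2d\kappa_L^2)[Y]\le C[Y]$. In the same way $\|\delta\bQ^\perp\bE\tr\wt U_m\|_{\max}\le C\beta\sqrt L(h+\eta)$. As $\wt\sigma_m\ge\sigma_d/2$, we obtain $\|\bJ_3\|_{\max}\le C\beta\rho(h+\eta)^2$.

\emph{The term $\bJ_4$.} We have $\bJ_4=\bP\bJ_4\bQ$ and $\|\bR\|\le3\beta\sqrt{LK}$. Hence
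\[
\|\bJ_4\|_{\max}\le\kappa_L\kappa_K\|\bJ_4\|\le C\beta\nu\eta^2 .
\]
It remains to use $|(\cS\mathbf Y)_j|\le\|\mathbf Y\|_{\max}$ for $\bJ_3$ and $\bJ_4$.
\end{proof}

To apply the theorem we need a bound for $h$. The following is a discrete inequality of Nikolskii type. Such inequalities are known, cf.\ \cite{BE}, and we include a proof for completeness.

\begin{lemma}\label{lem:lev}
If all roots $z_l$ of $p$ satisfy $\big|\ln|z_l|\big|\le\theta$, then $\kappa_L^2\le C(\theta+1/L)$ and $\kappa_K^2\le C(\theta+1/K)$.
\end{lemma}

\begin{proof}
Let $M$ be the integer part of $\min\big((L-1)/(2d),1/\theta\big)$. If $M=0$, the bound follows from $\kappa_L\le1$. Otherwise take $U\in\mathbb U$ and a coordinate $k$. Choose the sign so that $k\pm dM\in[0,L-1]$.

For $1\le m\le M$, the polynomial $\prod_l(z^m-z_l^m)$ is divisible by $p$, so it also defines a recurrence for $U$. Its coefficients are bounded, and its first and last coefficients are bounded away from zero, because $|z_l|^{\pm m}\le\exp(1)$. Therefore $U_k^2\le C\sum_{s=1}^dU_{k\pm sm}^2$. Summation over $m$ gives $MU_k^2\le Cd\|U\|^2$, so $\kappa_L^2\le C/M$. The proof for $\kappa_K$ is the same.
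\end{proof}

\subsection{Reconstruction errors for long series}

Fix finitely many frequencies $\omega_k$, distinct modulo $2\pi$, and consider real signals of one of the forms
\begin{equation}\label{eq:fam}
\text{(A)}\quad x_n=\sum_k\psi_k(n/N)\,e^{i\omega_kn},\qquad\qquad
\text{(B)}\quad x_n=\sum_k\psi_k(n)\,e^{i\omega_kn}.
\end{equation}
In (A), each $\psi_k(s)$ is a finite sum of polynomials multiplied by exponentials $e^{\tau s}$, $\tau\in\mathbb C$. In (B), each $\psi_k$ is a polynomial. The functions $\psi_k$ are nonzero and do not depend on $N$, and the non-real terms occur in conjugate pairs.

Let the noise be a real series $e_n=\int e^{i\xi n}\mu(d\xi)$, where $\mu$ is a finite complex measure on the circle whose closed support contains none of the $\omega_k$. Put
\[
\mathcal A=\{0\}\cup\big\{|\mu(\{\xi\})|:\ \xi\in(-\pi,\pi]\big\}.
\]
This set is compact. For $e_n=\cos(\xi n+\varphi)$ with $0<\xi<\pi$, it equals $\{0,1/2\}$.

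\begin{lemma}\label{lem:lim}
Let $L\sim\alpha N$. Then the rank $d$ of $\bH$ is constant for large $N$, and the limits
\[
\varsigma_m=\lim\sigma_m/\sqrt{LK}\in(0,\infty],\qquad 1\le m\le d,
\]
exist. They are all infinite in case (B) if no $\psi_k$ is constant. All singular values of $\bE/\sqrt{LK}$ lie within $o(1)$ of $\mathcal A$.
\end{lemma}

\begin{proof}
In case (A), let $\phi_k(s)$ be a column formed by a basis of the span of the translates of $\psi_k$. Then $\psi_k(s+s')=\phi_k(s)\tr\mathbf C_k\phi_k(s')$. The matrix $\mathbf C_k$ is invertible, since the translates span the whole space.

In case (B), let $m_k=\deg\psi_k$ and take the basis $1,s,\dots,s^{m_k}$. The polynomial $N^{-m_k}\psi_k(Ns)$ converges to a nonzero multiple of $s^{m_k}$. Hence $\psi_k(N(s+s'))$ has the same representation with a matrix $\mathbf C_k$ such that $N^{-m_k}\mathbf C_k$ has an invertible limit.

In both cases $\bH=\mathbf X_L\mathbf C\mathbf X_K\tr$. Here $\mathbf C=\operatorname{diag}(\mathbf C_k)$, and the $n$th row of $\mathbf X_M$ is $\big(\phi_k(n/N)\tr e^{i\omega_kn}\big)_k$, $0\le n<M$. The matrix $\mathbf C^{-1}$ converges, and its limit is zero in case (B) if all $m_k\ge1$.

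For $M=L,K$, the Gram matrices $\mathbf G_M=\mathbf X_M^*\mathbf X_M/M$ have positive definite limits. Indeed, their diagonal blocks are Riemann sums, and the other blocks are $O(1/N)$ by partial summation. So $d$ is the size of $\mathbf C$, and the numbers $\sqrt{LK}/\sigma_m$ are the singular values of the convergent matrix $\big(\mathbf G_L^{1/2}\mathbf C(\mathbf G_K^{1/2})\tr\big)^{-1}$. This proves the assertions about the signal.

If $\mu$ consists of finitely many atoms, the same factorization applies to $\bE$, with $\mathbf G_M\to\mathbf I$ and with the atoms on the diagonal of $\mathbf C$. In general, remove finitely many atoms from $\mu$. Denote the remaining measure, series and trajectory matrix by $\mu'$, $e'_n$ and $\bE'$. By Wiener's lemma \cite[ch.~I]{Katz},
\[
\frac{\|\bE'\|^2}{LK}\le\frac2N\sum_{n<N}|e'_n|^2\longrightarrow2\sum_\xi|\mu'(\{\xi\})|^2 .
\]
The right-hand side can be made arbitrarily small, and Weyl's inequality finishes the proof.
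\end{proof}

\begin{theorem}\label{th:fam}
Consider a signal \eqref{eq:fam} and a noise as above. Let $L\sim\alpha N$, and let $\delta$ be fixed with $\varsigma_m\notin|\delta|\mathcal A$ for all $m$. Then \eqref{eq:rate} holds for all large $N$ and all $0\le j<N$. In particular,
\[
\Big(\frac1N\sum_jr_j^2\Big)^{1/2}=O(N^{-3/2}),\qquad \frac1N\sum_j|r_j|=O(N^{-2}\ln N).
\]
\end{theorem}

\begin{proof}
The signal satisfies a real recurrence of order $d$. Its roots are $e^{i\omega_k+\tau/N}$, where $\tau$ runs over the exponents of $\psi_k$ with multiplicities; in case (B), $\tau=0$. Lemma~\ref{lem:lev} gives $h=O(1/N)$ and $\nu=O(1)$.

The roots converge to the points $e^{i\omega_k}$. Hence $|p(e^{i\xi})|\ge c$ on the support of $\mu$, and $\beta=O(1)$ by \eqref{eq:betamu}. Lemma~\ref{lem:lim} gives $\sigma_d\ge g\ge cN$, so $\rho=O(1)$ and $\eta=O(1/N)$. By Theorem~\ref{th:gen}, $|r_j|\le C/(Nw_j)+C/N^2$. Since $c\min(j+1,N-j)\le w_j\le N$, this is \eqref{eq:rate}.
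\end{proof}

For a finite sum of harmonics, only finitely many values of $\delta$ are excluded. For a polynomial signal of positive degree, none is excluded.

By \eqref{eq:rate}, the errors are concentrated at the ends of the series and have a small sum. This makes it useful to repeat the procedure once, that is, to perform two iterations of Cadzow's method \cite{Cad}.

\begin{corollary}\label{cor:two}
Under the conditions of Theorem~\ref{th:fam}, apply SSA with the same window and the $d$ leading eigentriples to the reconstructed series $x_j+r_j$. The result differs from $x_j$ by $O(N^{-2}\ln N)$, uniformly in $0\le j<N$.
\end{corollary}

\begin{proof}
Use Lemmas~\ref{lem:sub} and~\ref{lem:id} with $\delta=1$ and the noise $r_j$. Put $\Lambda=\sum_j|r_j|=O(N^{-1}\ln N)$. The sum of the moduli of the entries in any row or column of the new matrix $\bE$ is at most $\Lambda$. Hence $\|\bE\|\le\Lambda$ and $g\ge\sigma_d-\Lambda\ge cN$, and the signal group is the leading one.

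Each of $\bJ_1,\dots,\bJ_4$ has spectral norm $O(\Lambda^2/N)$. The entries of $\bP\bE$, $\bE\bQ$ and $\bP\bE\bQ$ are bounded by $h\Lambda=O(\Lambda/N)$. The assertion follows from \eqref{eq:id}.
\end{proof}

\section{Reconstruction errors for the signal $x_n=a^{nT/N}$}\label{sec:exp}

We now consider the series \eqref{eq:model}. Put $\theta=(T\ln a)/N$, so that $x_n=e^{\theta n}$. For $M=L,K$ let
\[
W_M=(e^{\theta n})_{0\le n<M},\qquad Z_M=(e^{i\xi n})_{0\le n<M}.
\]
Then $\bH=W_LW_K\tr$ and $\bE=\re(e^{i\varphi}Z_LZ_K\tr)$. The only nonzero singular value of $\bH$ is $\sigma=\|W_L\|\|W_K\|$.

The Gram matrix of $Z_M,\overline Z_M$ is $M\mathbf I+O(1)$. Therefore $\bE$ has two nonzero singular values, both of the form $\frac12\sqrt{LK}\,(1+O(1/L))$. The signal and the noise thus have nearly equal singular values when $|\delta|$ is close to
\[
\delta_N=2\sigma/\sqrt{LK}.
\]

\begin{proposition}\label{pr:unif}
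For any $\xi\in(0,\pi)$ and $A>0$ there are constants $C_0,C$ with the following property. Let $\theta>0$, $\varphi$ and $L\le K$ be arbitrary, let $|\delta|\le A$, and suppose that
\[
\gamma:=\min\big(1,\ \big|1-|\delta|/\delta_N\big|\big)\ge C_0/L .
\]
Then the signal group is the first eigentriple if $|\delta|<\delta_N$, and the third one if $|\delta|>\delta_N$. Moreover, $\|\wt\bP-\bP\|+\|\wt\bQ-\bQ\|\le C/(\gamma L)$ and
\[
|r^{(1)}_j|\le C|\delta|\,\frac{\min(\theta,1)+1/L}{w_j},\qquad
|r_j-r^{(1)}_j|\le C|\delta|\Big(\frac1{\gamma Lw_j}+\frac1{(\gamma L)^2}\Big).
\]
\end{proposition}

\begin{proof}
Here $p(z)=(z-e^\theta)/(1+e^\theta)$ and $|p(e^{\pm i\xi})|\ge\sin(\xi/2)$. By \eqref{eq:betamu} we may take $\beta=|\delta|/\sin^3(\xi/2)$.

Put $t=\theta N$ and $q=|\delta|/\delta_N$. The inequality between the arithmetic and geometric means gives $\|W_M\|^2\ge Me^{\theta(M-1)}$. Hence $\delta_N\ge2e^{t/4}$ and $q\le Ae^{-t/4}/2$.

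The nonzero singular values of $\delta\bE$ are $q\sigma(1+O(1/L))$. If $C_0$ is large, then $g\ge\gamma\sigma/2$, and the signal group is as stated. By Lemma~\ref{lem:lev},
\[
h\le\frac{C(1+t)}L,\qquad \nu\le C(1+t),\qquad \rho\le Cq,\qquad \eta\le\frac{Cq(1+t)}{\gamma L}.
\]
The product $q(1+t)^3$ is bounded. So $\eta$ and $\nu\eta$ are at most $C/(\gamma L)$, while $\nu\eta^2$ and $\rho(h+\eta)^2$ are at most $C/(\gamma L)^2$. Also $h\le C(\min(\theta,1)+1/L)$. For large $C_0$ we have $\eta\le1/20$, and Theorem~\ref{th:gen} applies.
\end{proof}

For the lower bounds we use the following fact. Since $0<\xi<\pi$, there is $c=c(\xi)$ such that
\begin{equation}\label{eq:two}
\max\big(|\re\zeta|,\ |\re(\zeta e^{\pm i\xi})|\big)\ge c|\zeta|,\qquad\zeta\in\mathbb C,
\end{equation}
for either choice of the sign.

\subsection{The case $T\to\infty$}

\begin{theorem}\label{th:step}
Let $\delta\ne0$ be fixed, $L\sim\alpha N$ and $T=T_N\to\infty$. Then the errors of the reconstruction by the first eigentriple satisfy
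\[
\max_j|r_j|\asymp\min(1,T/N).
\]
In particular, they tend to zero uniformly if and only if the step $T/N$ tends to zero.
\end{theorem}

\begin{proof}
Put $h_0=1-e^{-2\theta}\asymp\min(1,T/N)$. Since $\theta N\to\infty$, we have $\delta_N\to\infty$, $\gamma\to1$ and $1/N=o(h_0)$. Proposition~\ref{pr:unif} gives the upper bound and shows that $r_j=r^{(1)}_j+o(h_0)$ uniformly in $j$.

For the lower bound we look at the last four errors. Let $0\le k,\ell\le3$. The entry of $\bE\bQ$ in position $(L-1-k,K-1-\ell)$ is
\[
\frac{h_0e^{-\theta\ell}}{1-e^{-2\theta K}}\sum_{s=0}^{K-1}e^{-\theta s}e_{N-1-k-s}
=h_0e^{-\theta\ell}\re(\Gamma e^{-i\xi k})+o(h_0),\qquad
\Gamma=\frac{e^{i(\xi(N-1)+\varphi)}}{1-e^{-\theta-i\xi}} .
\]
The entry of $\bP\bE$ has the same form with $k$ and $\ell$ interchanged, and $\bP\bE\bQ$ is a multiple of $\bH$. Hence, for $0\le m\le3$ and some real $B_N$,
\[
\Sigma_m:=(m+1)r_{N-1-m}=2\delta h_0\re\Big(\Gamma\sum_{k=0}^me^{-i\xi k-\theta(m-k)}\Big)-B_N(m+1)e^{-\theta m}+o(h_0).
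\]
A weighted second difference removes the term with $B_N$. For $m=2,3$,
\[
\Sigma_m-2e^{-\theta}\Sigma_{m-1}+e^{-2\theta}\Sigma_{m-2}
=2\delta h_0\re\big(\Gamma(1-e^{-\theta+i\xi})e^{-i\xi m}\big)+o(h_0).
\]
Since $|\Gamma(1-e^{-\theta+i\xi})|=1$, \eqref{eq:two} gives $\max_{m\le3}|\Sigma_m|\ge ch_0$.
\end{proof}

\subsection{The case of fixed $T$}

From now on $a,T,\xi,\varphi$ and $\delta\ne0$ are fixed, and $L\sim\alpha N$. For $M=L,K$ put
\[
n_M=\|W_M\|^2=\frac{e^{2\theta M}-1}{e^{2\theta}-1},\qquad
\Phi_M=W_M\tr Z_M=\frac{e^{(\theta+i\xi)M}-1}{e^{\theta+i\xi}-1},\qquad
\Omega_M=Z_M\tr Z_M .
\]
Then $n_M\asymp N$, $|\Phi_M|\asymp1$ and $\Omega_M=O(1)$. The formula for $n_M$ shows that $\delta_N$ tends to the number $\delta_c$ defined in \eqref{eq:dc}. If $L=\alpha N+O(1)$, then $\delta_N=\delta_c+O(1/N)$. Set
\begin{gather*}
D=n_Ln_K-\tfrac14\delta^2LK=\tfrac14LK(\delta_N^2-\delta^2),\\
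y_0=e^{i\varphi}n_L\Phi_K+\tfrac12\delta K\overline\Phi_L,\qquad
z_0=e^{i\varphi}n_K\Phi_L+\tfrac12\delta L\overline\Phi_K .
\end{gather*}
If $|\delta|\ne\delta_c$, then $|D|\asymp N^2$, and we put
\[
y_*=\delta y_0/D,\qquad z_*=\delta z_0/D .
\]
Both numbers are $O(1/N)$.

\begin{lemma}\label{lem:vec}
For each $N$, let $(\wt\sigma,\wt U,\wt V)$ be an eigentriple of $\bH(\delta)$ with $\wt\sigma>0$. Suppose that $|\wt U\tr W_L|/\|W_L\|\to1$ and $|\wt V\tr W_K|/\|W_K\|\to1$. Then, for large $N$,
\begin{equation}\label{eq:rep}
\wt\sigma\wt U\wt V\tr=\lambda\big(W_L+\re(yZ_L)\big)\big(W_K+\re(zZ_K)\big)\tr
\end{equation}
with a real $\lambda$ and complex $y,z\to0$ such that
\begin{equation}\label{eq:elim}
Dy=\delta y_0+O\big(N(|y|+|z|)\big),\qquad Dz=\delta z_0+O\big(N(|y|+|z|)\big).
\end{equation}
If $|\delta|\ne\delta_c$, then
\[
y=y_*+O(N^{-2}),\qquad z=z_*+O(N^{-2}),\qquad
\lambda=1-\delta^{-1}\re(e^{-i\varphi}y_*z_*)+O(N^{-3}).
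\]
\end{lemma}

\begin{proof}
The vector $\wt U$ belongs to the span of $W_L$, $\re Z_L$ and $\im Z_L$. The Gram matrix of these three vectors, divided by $N$, tends to a positive diagonal matrix. The same holds for $\wt V$ with $K$ in place of $L$. This gives \eqref{eq:rep} with $y,z\to0$.

Let $V=W_K+\re(zZ_K)$. On the one hand, $\bH(\delta)V=\lambda\|V\|^2(W_L+\re(yZ_L))$. On the other hand,
\[
\bH(\delta)V=\big(n_K+\re(z\Phi_K)\big)W_L
+\delta\re\Big(e^{i\varphi}\big(\Phi_K+\tfrac12K\bar z+\tfrac12z\Omega_K\big)Z_L\Big).
\]
Compare the coefficients, and repeat the argument for $\bH(\delta)\tr$. We obtain $\lambda\|V\|^2=n_K+\re(z\Phi_K)$ and
\begin{equation}\label{eq:sys}
\begin{aligned}
n_Ky&=\delta e^{i\varphi}\big(\Phi_K+\tfrac12K\bar z\big)+O(|z|),\\
n_Lz&=\delta e^{i\varphi}\big(\Phi_L+\tfrac12L\bar y\big)+O(|y|).
\end{aligned}
\end{equation}
Eliminating $\bar z$ or $\bar y$ gives \eqref{eq:elim}.

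If $|\delta|\ne\delta_c$, then \eqref{eq:elim} first yields $y,z=O(1/N)$, and then the stated expressions for $y$ and $z$. Since
\[
\|V\|^2=n_K+2\re(z\Phi_K)+\tfrac12K|z|^2+O(N^{-2}),
\]
we have
\[
\lambda-1=-n_K^{-1}\re\Big(z\big(\Phi_K+\tfrac12K\bar z\big)\Big)+O(N^{-3}).
\]
The first equation of \eqref{eq:sys} turns this into the stated expression for $\lambda$.
\end{proof}

We say that a sequence of groups, one for each $N$, \emph{fails} if the corresponding mean error $N^{-1}\sum_j|r_j|$ does not tend to zero.

\begin{theorem}\label{th:main}
Consider the series \eqref{eq:model} with fixed $T$ and $\delta\ne0$, and let $L\sim\alpha N$.
\begin{enumerate}
\item Let $|\delta|\ne\delta_c$. Use the first eigentriple if $|\delta|<\delta_c$ and the third one if $|\delta|>\delta_c$. Then, uniformly in $j$,
\begin{equation}\label{eq:exp}
\begin{split}
r_j={}&\frac1{w_j}\re\sum_{k+\ell=j}\big(y_*e^{i\xi k+\theta\ell}+z_*e^{\theta k+i\xi\ell}\big)\\
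&+\re\Big(y_*z_*\big(\tfrac12e^{i\xi j}-\delta^{-1}e^{-i\varphi}x_j\big)\Big)+O\Big(\frac1{N^2w_j}\Big),
\end{split}
\end{equation}
where $0\le k<L$ and $0\le\ell<K$ in the sum. In particular, $|r_j|\le C/(Nw_j)$.

\item This bound is attained. There is $c>0$ such that, for every large $N$, one of the two ends of the series has the following property: among any three consecutive indices within distance $cN$ of that end, one satisfies $|r_j|\ge c/(Nw_j)$. Consequently, for every sufficiently small fixed $\epsilon>0$,
\[
\max_j|r_j|\asymp N^{-1},\qquad
\Big(\frac1N\sum_jr_j^2\Big)^{1/2}\asymp N^{-3/2},\qquad
\max_{\epsilon N\le j\le(1-\epsilon)N}|r_j|\asymp N^{-2}.
\]

\item If $|\delta|>\delta_c$, the first eigentriple fails.

\item If $|\delta|=\delta_c$ and $\delta_N-\delta_c=O(1/N)$, in particular if $L=\alpha N+O(1)$, then every sequence of groups fails.
\end{enumerate}
\end{theorem}

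\begin{proof}
1) Here $\gamma\ge c$ for large $N$. By Proposition~\ref{pr:unif}, the chosen eigentriple is the signal group and satisfies the conditions of Lemma~\ref{lem:vec}. Subtract $\bH$ from \eqref{eq:rep} and average over the $j$th anti-diagonal.

The term $W_LW_K\tr$ contributes $(\lambda-1)x_j$. The two mixed terms contribute $\lambda$ times the first line of \eqref{eq:exp}, with $y,z$ in place of $y_*,z_*$. The sums in that line are geometric, with bounded terms and with ratios bounded away from $1$, so they are $O(1)$. For the last term we use
\[
\re(ye^{i\xi k})\re(ze^{i\xi\ell})=\tfrac12\re(yze^{i\xi j})+\tfrac12\re\big(y\bar ze^{i\xi(k-\ell)}\big).
\]
As $e^{2i\xi}\ne1$, the second summand has mean $O(N^{-2}/w_j)$. Substituting the expressions for $y,z,\lambda$ from Lemma~\ref{lem:vec} and using $w_j\le N$, we arrive at \eqref{eq:exp}.

2) Put
\[
A_0=y_*+z_*,\qquad A_1=y_*e^{i\xi L+\theta K}+z_*e^{\theta L+i\xi K}.
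\]
We claim that $\max(|A_0|,|A_1|)\ge c/N$ for large $N$. Suppose instead that $NA_0\to0$ and $NA_1\to0$ along a subsequence.

The pair $(y_*,z_*)$ solves the system \eqref{eq:sys} without the remainders. Since $|\Phi_K|\asymp1$, it follows that $|y_*|+|z_*|\ge c/N$. Together with $NA_0\to0$ this gives $|y_*|\ge c/N$. Then $NA_1\to0$ implies
\[
e^{i\xi L+\theta K}-e^{\theta L+i\xi K}\to0 .
\]
Comparing moduli, we find $\alpha=1/2$, and then $e^{i\xi L}-e^{i\xi K}\to0$. Hence $\Phi_L-\Phi_K\to0$, $n_L/n_K\to1$ and $L/K\to1$. So $y_0-z_0=o(N)$, that is, $N(y_*-z_*)\to0$. With $NA_0\to0$ this gives $Ny_*\to0$, a contradiction. The claim is proved.

For $0\le m<L$, formula \eqref{eq:exp} gives
\begin{align*}
(m+1)r_m&=\re\Big(A_0\sum_{k=0}^me^{i\xi k+\theta(m-k)}\Big)+O\big((m+1)N^{-2}\big),\\
(m+1)r_{N-1-m}&=\re\Big(A_1e^{-\theta-i\xi}\sum_{k=0}^me^{-i\xi k-\theta(m-k)}\Big)+O\big((m+1)N^{-2}\big).
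\end{align*}
Therefore, for $1\le m<L$,
\begin{align*}
(m+1)r_m-e^\theta m\,r_{m-1}&=\re(A_0e^{i\xi m})+O(mN^{-2}),\\
(m+1)r_{N-1-m}-e^{-\theta}m\,r_{N-m}&=\re\big(A_1e^{-\theta-i\xi(m+1)}\big)+O(mN^{-2}).
\end{align*}
Take the line that contains the larger of $|A_0|,|A_1|$, and apply \eqref{eq:two} to two consecutive values of $m$. If $m\le cN$ with $c$ small enough, the remainder is less than half of the resulting lower bound. This proves the assertion about three consecutive indices. The three orders of magnitude follow from it and from part 1.

3) Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ be the Frobenius inner product and norm. Suppose that a sequence of groups does not fail. For any Hankel matrices $\mathbf Y=(v_{k+\ell})$ with uniformly bounded entries,
\[
\langle\wt\bH-\bH,\mathbf Y\rangle=\sum_jw_jr_jv_j=o(N^2).
\]
Take $\mathbf Y=\bH$ and $\mathbf Y=\bH(\delta)$. Note that $\langle\wt\bH,\bH(\delta)\rangle=\|\wt\bH\|_F^2$ and $\langle\bH,\bE\rangle=\re(e^{i\varphi}\Phi_L\Phi_K)=O(1)$. Since $\sigma\asymp N$, we obtain
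\begin{equation}\label{eq:nec}
\langle\wt\bH,\bH\rangle\sim\sigma^2,\qquad\|\wt\bH\|_F^2\sim\sigma^2 .
\end{equation}

The normalized vectors $W_M,Z_M,\overline Z_M$ are asymptotically orthogonal. Hence $\bH(\delta)$ has exactly three nonzero singular values. One of them is equivalent to $\sigma$, and the other two to $\sigma|\delta|/\delta_c$. If $|\delta|>\delta_c$, the largest one violates the second relation in \eqref{eq:nec}.

4) Suppose again that a sequence of groups does not fail, so that \eqref{eq:nec} holds. Now all three nonzero singular values are equivalent to $\sigma$. By the second relation in \eqref{eq:nec}, the group contains exactly one of them for large $N$. By the first relation, this eigentriple satisfies the conditions of Lemma~\ref{lem:vec}.

Our assumption gives $D=O(N)$. As $y,z\to0$, \eqref{eq:elim} yields $y_0=o(N)$. From the formula for $\Phi_M$,
\[
y_0/N=c_1e^{i\xi K}+c_2e^{-i\xi L}+c_3+o(1)
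\]
with complex constants such that $c_1c_2\ne0$. Since $K+L=N+1$, it follows that
\[
|c_1e^{i\xi(N+1)}+c_2|\to|c_3| .
\]
Thus the sequence $u_N=\re(c_1\bar c_2e^{i\xi(N+1)})$ converges. The identity $u_{N+1}+u_{N-1}=2u_N\cos\xi$ forces its limit to be zero, and this contradicts \eqref{eq:two}.
\end{proof}

\begin{remark}
The scale $1/N$ in part 4 cannot be enlarged. If $N\big||\delta|-\delta_N\big|\to\infty$, then $\gamma L\to\infty$, and Proposition~\ref{pr:unif} shows that the errors of the signal group tend to zero uniformly.
\end{remark}

\begin{remark}
The proof in \cite{IN} requires $\|\bH(\delta)\bH(\delta)\tr-\bH\bH\tr\|<\sigma^2/4$. The left-hand side is equivalent to $\sigma^2\delta^2/\delta_c^2$, so that argument is confined to $|\delta|\le\delta_c/2$. For the usual window $L\sim N/2$, the critical amplitude is $\delta_c=2(a^T-1)/(T\ln a)$, which is twice the limiting mean value of the signal.
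\end{remark}

\end{document}
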